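\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\re}{Re}
\newcommand{\cF}{\mathcal F}
\newcommand{\cC}{\mathcal C}
\newcommand{\Gr}{\mathrm{Gr}}
\newcommand{\SO}{\mathrm{SO}(3)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Constant-Factor Projection onto Unit-Norm Tight Frames\\ and the Cryo-EM Norm Constraint Using Convex Relaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

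\begin{abstract}
Common-line methods in Cryo-EM use a norm constraint to keep the estimated viewing directions from clustering. In its equality form, the constraint says that these directions form a unit-norm tight frame. We study the projection onto such frames for $K\ge d$ vectors in $\mathbb R^d$ or $\mathbb C^d$. We prove that, for every input, a semidefinite relaxation determines the squared distance within a factor of $82$. Polynomially many convex quadratic programs then round its solution to a point that is feasible to any prescribed accuracy and at most $10$ times as far away as the nearest feasible point. This answers the Paulsen problem input by input, up to a universal constant. It implies the worst-case bound $164\,\varepsilon d$, which has the optimal order, for all $K\ge d$ and $\varepsilon\le1$. For unit vectors whose deviation from tightness is at most a quarter of an explicit measure of their spread, the relaxation is exact, and the Cryo-EM projection becomes a convex problem in five variables. In general, computing the distance to polynomially many bits is NP-hard, already for unit vectors in $\mathbb R^3$.
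\end{abstract}

\section{Introduction}

Three-dimensional reconstruction in cryogenic electron microscopy (Cryo-EM) needs an orientation for each of $K$ noisy images. Common-line methods estimate these orientations by minimizing a self-consistency error over $\SO^K$ \cite{SS,WSW}. At high noise levels the estimated viewing directions tend to cluster, and Wang, Singer and Wen \cite{WSW} counter this with a spectral norm constraint. Zhang, Gou, Liu, Wang and Ye \cite{ZGLWY} build an equality version of the constraint into a Riemannian subgradient method, ReSync-norm, which runs alternating projections after every step. They report better accuracy at a much higher cost, and they leave a more efficient treatment of the constraint open.

Their constraint holds exactly when the viewing directions form a unit-norm tight frame of $\mathbb R^3$. The question underneath is thus a basic one about frames. Given $K$ vectors in dimension $d$, how far away is the nearest unit-norm tight frame, and how can a comparably near one be found?

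\textbf{Related work.} Tropp, Dhillon, Heath and Strohmer \cite{TDHS} developed alternating projection for structured tight frames. Its convergence is studied in \cite{ZL}, and its acceleration and use as a retraction in \cite{ZC}. The worst-case distance is the subject of the Paulsen problem. It asks for the largest possible squared distance from an $\varepsilon$-nearly equal-norm, $\varepsilon$-nearly Parseval frame to an equal-norm Parseval frame. Early bounds \cite{BC,CFM} depend on $K$. Cahill and Casazza \cite{CC} proved that the problem is equivalent to one about projections with constant diagonal. Using operator scaling, Kwok, Lau, Lee and Ramachandran \cite{KLLR} proved the bound $O(\varepsilon d^{13/2})$, and Hamilton and Moitra \cite{HM} improved it to $O(\varepsilon d^2)$. Ramachandran's thesis \cite{Ram}, in work with Lau, reaches the optimal order $\varepsilon d$, to our knowledge under restrictions on the parameters. We claim no priority for that order itself. Smaller bounds are known when the frame has a spectral gap and $\varepsilon$ is small relative to it \cite{KLR}.

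\textbf{Motivations.} An optimization method needs a feasible point that is near its particular iterate, and that distance can be far below the worst case. The bounds above do not compare their output with the nearest frame. Alternating projection cannot give such a guarantee for all inputs, because it has infeasible fixed points (Section~\ref{sec:examples}). Local theory does not give a uniform guarantee either, since the feasible set can be singular or nearly so. We know of no earlier efficient method that approximates the projection within a universal factor.

\textbf{Main contributions.} We analyze the convex relaxation that replaces the defining equalities by inequalities.
\begin{itemize}
\item For every real or complex input and all $K\ge d$, the relaxation gives the squared distance within a factor of $82$ (Theorem~\ref{thm:main}). A linearly convergent rounding method attains a factor of $10$ in distance (Theorem~\ref{thm:alg}). The linear Paulsen bound follows (Corollary~\ref{cor:bounds}).
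\item The main tool is a dimension-free $\ell_1$ error bound for projections with constant diagonal (Theorem~\ref{thm:l1}). Its proof uses a penalty of slope $8$ and one explicit second-order ascent direction. It needs neither operator scaling nor randomness.
\item For unit vectors that are nearly tight relative to their spread, the relaxation is exact and has a small convex dual (Theorem~\ref{thm:exact}). Without that assumption, computing the distance to high precision is NP-hard even in the Cryo-EM case (Theorem~\ref{thm:hard}).
\end{itemize}

Several ingredients are classical: exact penalties \cite{HanM}, prox-linear steps \cite{DP}, reduction to extreme points \cite{Pat}, and quadratic optimization on a sphere \cite{MS}. Benedetto and Fickus \cite{BF} used a second-order argument to show that local minimizers of the frame potential are tight. Negative-square penalties over convex sets are studied in \cite{EXPP}. A related convex dual, the geometric median, is used in \cite{CCRS} to close polygons.

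\section{Problem formulation}

Let $\mathbb F\in\{\mathbb R,\mathbb C\}$ and $1\le d\le K$. We write $\ip XY=\re\tr(X^*Y)$. The Frobenius, spectral and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_*$, and distances use the Frobenius norm. The columns of $U$ and $V$ are $u_k$ and $v_k$, and $e_k$ is a coordinate vector. The set of unit-norm tight frames is
\[
\cF=\Big\{U\in\mathbb F^{d\times K}:\ \|u_k\|=1\text{ for all }k,\ \ UU^*=\tfrac KdI\Big\}.
\]

\textbf{Cryo-EM formulation.} For $R\in\SO^K$, let $v_k=R_ke_3$ be the viewing directions. Let $\widetilde R\in\mathbb R^{2K\times3}$ stack the transposed first two columns of the $R_k$. The constraint of \cite{ZGLWY} is $\widetilde R^T\widetilde R=\alpha KI$. Taking traces forces $\alpha=2/3$, the value used there. Let $\mathcal M\subset\SO^K$ be the feasible set. Since $\widetilde R^T\widetilde R=KI-VV^T$, we have $R\in\mathcal M$ exactly when $V\in\cF$ with $d=3$.

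If $R_k'R_k^T$ is a rotation by the angle $\phi$, then $\|R_k-R_k'\|_F^2=4(1-\cos\phi)$. Given $R_k'e_3=u_k$, the least possible $\phi$ is the angle between $v_k$ and $u_k$, and then $\|R_k-R_k'\|_F^2=2\|v_k-u_k\|^2$. Consequently
\begin{equation}\label{eq:lift}
\dist(R,\mathcal M)=\sqrt2\,\dist(V,\cF),
\end{equation}
and these minimal rotations lift a projection onto $\cF$ to a projection onto $\mathcal M$ with the same approximation factor.

\textbf{Convex formulation.} Define
\[
\cC=\Big\{U\in\mathbb F^{d\times K}:\ \|u_k\|\le1\text{ for all }k,\ \ UU^*\preceq\tfrac KdI\Big\},\qquad s(U)=K-\|U\|_F^2 .
\]
The slack $s$ is nonnegative on $\cC$, and its zero set there is $\cF$. Our relaxation is
\begin{equation}\label{eq:sdp}
\delta(V)=\min_{U\in\cC}\Big\{\|V-U\|_F^2+s(U)\Big\}=\|V\|_F^2+K-2\max_{U\in\cC}\ip VU .
\end{equation}
This is a semidefinite program, and $\delta(V)\le\dist(V,\cF)^2$.

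\textbf{Gram formulation.} Put $p=d/K$, and let $\Gr$ be the set of rank-$d$ orthogonal projections on $\mathbb F^K$. For $Q\in\Gr$, write $Q^\perp=I-Q$ and
\[
r(Q)=(Q_{kk}-p)_{k=1}^K,\qquad \nu(Q)=\|r(Q)\|_1 .
\]
If $W\in\mathbb F^{d\times K}$ has orthonormal rows, then $W/\sqrt p\in\cF$ exactly when $\nu(W^*W)=0$. Replacing $(Q,p)$ by $(Q^\perp,1-p)$ preserves $\nu$ and distances. In this formulation we may therefore assume $p\le1/2$.

\section{Proposed algorithms}

\subsection{Initialization}

We solve \eqref{eq:sdp}. At most $K+d$ steps of linear algebra turn any minimizer into a minimizer $U$ with $s(U)\le d$ (Lemma~\ref{lem:purify}). We then take a polar decomposition
\begin{equation}\label{eq:polar}
\sqrt p\,U=BW,\qquad 0\preceq B\preceq I,\qquad WW^*=I,
\end{equation}
and start from the projection $W^*W$. It remains to make its diagonal constant without moving far.

\subsection{Penalized Riemannian ascent}\label{sec:ascent}

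Let $p\le1/2$, $P\in\Gr$ and $\tau>0$. First shorten the long rows and columns of $P$ by setting
\[
A=TPT,\qquad T=\diag(T_1,\dots,T_K),\qquad T_k=\min\{1,\sqrt{p/P_{kk}}\},
\]
with $T_k=1$ if $P_{kk}=0$. Then $0\preceq A\preceq I$ and $A_{kk}\le p$. We increase the function
\[
G(Q)=\ip AQ-\Psi(r(Q)),\qquad \Psi(r)=\sum_k\psi(r_k),\qquad
\psi(z)=\begin{cases}4z^2/\tau,&|z|\le\tau,\\ 8|z|-4\tau,&|z|\ge\tau.\end{cases}
\]
Here $\psi$ is convex, $0\le\psi(z)\le8|z|$, $|\psi'|\le8$, and $\psi'$ is $(8/\tau)$-Lipschitz.

We represent tangent directions at $Q$ by $\mathcal T_Q=\{X:X=Q^\perp XQ\}$, and we move along geodesics,
\[
\Exp_Q(X)=e^{X-X^*}Qe^{X^*-X}.
\]
Every $X\in\mathcal T_Q$ has trace zero. The first-order step maximizes the strongly concave model
\[
m_Q(X)=2\ip AX-\Psi\big(r(Q)+2\re\diag X\big)-18\|X\|_F^2,\qquad X\in\mathcal T_Q .
\]
This can be written as a convex quadratic program.

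The step can be very short although some diagonal entry $i$ is too large and some entry $j$ is too small. In that case we set
\begin{equation}\label{eq:xy}
x=\frac{Qe_i}{\|Qe_i\|},\qquad y=\frac{Q^\perp e_j}{\|Q^\perp e_j\|}.
\end{equation}
Let $Z^{(ij)}$ be the orthogonal projection of $yx^*$ onto the real subspace
\[
\{X\in\mathcal T_Q:\ \re X_{kk}=0\text{ for all }k\notin\{i,j\}\},
\]
multiplied by a sign so that its $(i,i)$ entry has nonnegative real part. This direction rotates $x$ in the plane of $x$ and $y$, with a correction that fixes the other diagonal entries to first order. Algorithm~\ref{alg:balance} combines the two kinds of step.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Balance$(P,\tau)$, for $p\le1/2$}\label{alg:balance}
Set $A=TPT$, $Q=P$, $t=\sqrt\tau/10$ and $\theta=t/100$\;
\While{true}{
 $\hat X=\arg\max_{X\in\mathcal T_Q}m_Q(X)$ and $\hat r=r(Q)+2\re\diag\hat X$\;
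 \lIf{$\|\hat X\|_F\ge\theta$}{$Q\leftarrow\Exp_Q(\hat X)$}
 \lElseIf{$\hat r_i\ge\tau$ and $\hat r_j\le-\tau$ for some $i,j$}{$Q\leftarrow\Exp_Q(\hat X+tZ^{(ij)})$}
 \lElse{\Return $\Exp_Q(\hat X)$}
}
\end{algorithm}

\subsection{Relax-and-round algorithm}

Algorithm~\ref{alg:round} restarts Balance with decreasing values of $\tau$. If $p>1/2$, it applies Balance to the complementary projection and takes the complement of the result.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Relax-and-round}\label{alg:round}
\KwIn{$V\in\mathbb F^{d\times K}$ and an accuracy $\eta\in(0,1)$}
Find a minimizer $U$ of \eqref{eq:sdp} with $s(U)\le d$, compute \eqref{eq:polar}, and set $P=W^*W$\;
\For{$l=1$ \KwTo $\lceil\log_{20}(8\sqrt d/\eta)\rceil$}{
 \lIf{$\nu(P)>0$}{$P\leftarrow\text{Balance}\big(P,\ \nu(P)/(1200K)\big)$}
}
Find $W'$ with $W'W'^*=I$, $W'^*W'=P$ and $WW'^*\succeq0$\;
\Return $F=W'/\sqrt p$\;
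\end{algorithm}

\subsection{A small dual for well-spread directions}

Suppose $d\ge2$ and $V$ has unit columns. Let $\mathcal H$ be the space of traceless Hermitian $d\times d$ matrices over $\mathbb F$. Define the defect and the spread of $V$ by
\[
S(V)=\frac1KVV^*-\frac1dI,\qquad
\gamma(V)=\min_{\Lambda\in\mathcal H,\ \|\Lambda\|_F=1}\ \frac1K\sum_k\|(I-v_kv_k^*)\Lambda v_k\|^2 .
\]
When the defect is small relative to the spread, no rounding is needed. It is enough to minimize the convex function
\begin{equation}\label{eq:dual}
g(\Lambda)=\sum_k\max_{\|u\|=1}\big(2\re v_k^*u-u^*\Lambda u\big),\qquad \Lambda\in\mathcal H,\quad\|\Lambda\|_F\le\tfrac35 .
\end{equation}
Each inner maximizer is unique and is found from one scalar equation (Appendix~\ref{app:exact}). We denote the matrix of maximizers by $U(\Lambda)$.

\section{Approximation and convergence analysis}

Our main result makes no assumption on the input.

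\begin{theorem}\label{thm:main}
For all $1\le d\le K$ and every $V\in\mathbb F^{d\times K}$,
\[
\sqrt{\delta(V)}\ \le\ \dist(V,\cF)\ \le\ \min\Big\{\sqrt{82\,\delta(V)},\ \sqrt{\delta(V)}+9\sqrt d\Big\}.
\]
\end{theorem}

In the next statement, convex programs and matrix factorizations count as exact operations.

\begin{theorem}\label{thm:alg}
For every $V\in\mathbb F^{d\times K}$ and $\eta\in(0,1)$, Algorithm~\ref{alg:round} returns $F$ with
\[
\dist(F,\cF)\le\eta,\qquad \|V-F\|_F\le\min\Big\{10\dist(V,\cF),\ \dist(V,\cF)+10\sqrt d\Big\}.
\]
It uses one semidefinite program and $O(K\log(2d/\eta))$ convex quadratic programs and matrix factorizations, each of size polynomial in $K$.
\end{theorem}

Both results rest on the following error bound. The $\ell_1$ norm matters here, because the relaxation controls only the total slack and not how it is distributed.

\begin{theorem}\label{thm:l1}
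For every $P\in\Gr$ there is $Q\in\Gr$, with all diagonal entries equal to $d/K$, such that
\[
\|P-Q\|_F^2\le32\sum_{k=1}^K\Big|P_{kk}-\frac dK\Big| .
\]
\end{theorem}

Explicit distance bounds follow by evaluating \eqref{eq:sdp} at simple feasible points.

\begin{corollary}\label{cor:bounds}
Let $V\in\mathbb F^{d\times K}$.
\begin{enumerate}
\item[(a)] Let $0\le\varepsilon\le1$. If $(1-\varepsilon)\frac KdI\preceq VV^*\preceq(1+\varepsilon)\frac KdI$ and $\big|\|v_k\|^2-1\big|\le\varepsilon$ for all $k$, then $\dist(V,\cF)^2\le164\,\varepsilon K$.
\item[(b)] If $V$ has unit columns, then $\dist(V,\cF)^2\le82\,\|VV^*-\frac KdI\|_*$.
\item[(c)] If $d\ge2$, $V$ has unit columns and $\gamma(V)>0$, then $\dist(V,\cF)\le7\|S(V)\|_F\sqrt{K/\gamma(V)}$.
\end{enumerate}
\end{corollary}

After rescaling by $\sqrt{d/K}$, part (a) is the bound $164\,\varepsilon d$ for the Paulsen problem. Part (c) does not require the defect to be small. When it is small, the relaxation loses nothing.

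\begin{theorem}\label{thm:exact}
Let $d\ge2$. Suppose $V$ has unit columns, $\gamma(V)>0$ and $\|S(V)\|_F\le\gamma(V)/4$. Then $\delta(V)=\dist(V,\cF)^2$. For any minimizer $\Lambda_0$ of \eqref{eq:dual}, the matrix $U(\Lambda_0)$ is the unique point of $\cF$ nearest to $V$. For fixed $d$, it is found to accuracy $\eta\in(0,1)$ with $O(\log(K/\eta))$ evaluations of $g$ and its gradient. Each evaluation solves $K$ scalar equations.
\end{theorem}

An efficient exact method for all inputs is not to be expected.

\begin{theorem}\label{thm:hard}
Let $\mathbb F=\mathbb R$ and $d=3$. Unless $\mathrm P=\mathrm{NP}$, no algorithm computes $\dist(V,\cF)^2$ within $\eta$, for all rational $V$ with unit columns, in time polynomial in the input length and $\log(1/\eta)$.
\end{theorem}

Appendix~\ref{app:l1} proves Theorem~\ref{thm:l1}. Appendix~\ref{app:main} deduces Theorems~\ref{thm:main} and~\ref{thm:alg} and the corollary. Appendices~\ref{app:exact} and~\ref{app:hard} prove the last two theorems.

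\section{Examples}\label{sec:examples}

\textbf{Clustered directions.} Let the columns of $V$ be coordinate vectors, each of which occurs, with multiplicities that are not all equal. Projection onto the tight frames only rescales these columns, and normalization restores them. So $V$ is an infeasible fixed point of alternating projection.

Such frames also give the known lower bound for the Paulsen problem (see \cite{CC}). Let $d$ be even. Give the first half of the axes multiplicity $(1+\varepsilon)K/d$ and the second half multiplicity $(1-\varepsilon)K/d$, assuming both are integers. For any $F\in\cF$, the columns in the first group have total squared norm $(1+\varepsilon)K/2$. At most $K/2$ of this lies in the first half of the coordinates. Hence $\dist(V,\cF)^2\ge\varepsilon K/2$, which matches Corollary~\ref{cor:bounds}(a) up to a constant.

\textbf{A step of ReSync-norm.} Let $U$ and $V$ have unit columns, and put $\rho=\|U-V\|_F/\sqrt K$. For unit vectors, $\|uu^*-vv^*\|_F=\sqrt2\,\|uu^*-vv^*\|_2\le\sqrt2\,\|u-v\|$. It follows that
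\begin{equation}\label{eq:lip}
\|S(V)-S(U)\|_F\le\sqrt2\,\rho,\qquad \sqrt{\gamma(V)}\ge\sqrt{\gamma(U)}-2\rho .
\end{equation}
For independent uniform directions in $\mathbb R^3$, the spread tends to $\frac13-\frac2{15}=\frac15$ as $K\to\infty$. Suppose a feasible iterate has spread at least $0.19$, and a retracted subgradient step moves its viewing directions by $\rho\le0.025$. Then \eqref{eq:lip} gives $\|S(V)\|_F\le0.036\le\gamma(V)/4$. By Theorem~\ref{thm:exact} and \eqref{eq:lift}, the exact projection onto $\mathcal M$ is a convex problem in five variables, whatever the value of $K$.

\textbf{A penalty for the LUD problem.} The least unsquared deviations objective is $f(R)=\sum_{i\ne j}\|R_ic_{ij}-R_jc_{ji}\|$, with unit vectors $c_{ij}$. Lifting a move from $V$ to $U$ by minimal rotations changes $f$ by at most $2K^{3/2}\|V-U\|_F$. Corollary~\ref{cor:bounds}(b) therefore gives, for arbitrary common lines and $K\ge3$,
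\[
\min_{R\in\mathcal M}f(R)=\min_{R\in\SO^K}\Big\{f(R)+19K^{3/2}\big\|\widetilde R^T\widetilde R-\tfrac{2K}3I\big\|_*^{1/2}\Big\}.
\]

\section{Conclusion and Limitations}

A convex program determines the distance to the unit-norm tight frames within a universal factor, and its solution can be rounded within a universal factor. For well-spread, nearly tight viewing directions, the Cryo-EM projection is obtained exactly from five dual variables.

The constants are not optimized. In particular, our bound on the number of steps in Algorithm~\ref{alg:balance} is large, and we report no experiments or round-off analysis. The results concern the projection and do not show that the outer subgradient iteration finds the true orientations. We do not treat the inequality constraint of \cite{WSW} with $\alpha>2/3$, unequal prescribed norms, or general fusion frames. Theorem~\ref{thm:hard} also leaves open whether every approximation factor greater than $1$ can be attained in polynomial time.

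\appendix

\section{Proof of Theorem \ref{thm:l1}}\label{app:l1}

We begin with the Taylor expansion of a geodesic.

\begin{lemma}\label{lem:exp}
For $X\in\mathcal T_Q$, write $\Exp_Q(X)=Q+X+X^*+\Gamma$. Then
\[
\|\diag\Gamma\|_1\le\|\Gamma\|_*\le2\|X\|_F^2,\qquad \|\Gamma-(XX^*-X^*X)\|_*\le\tfrac43\|X\|_F^3 .
\]
\end{lemma}

\begin{proof}
Take a singular value decomposition $X=\sum_a\sigma_ay_ax_a^*$, with $x_a$ in the range of $Q$ and $y_a$ in the range of $Q^\perp$. Then
\[
\Exp_Q(X)-Q=\sum_a\Big[\frac{\sin2\sigma_a}2(y_ax_a^*+x_ay_a^*)+\frac{1-\cos2\sigma_a}2(y_ay_a^*-x_ax_a^*)\Big].
\]
On the span of $x_a$ and $y_a$, the two remainders have nuclear norms $|e^{2\mathrm i\sigma_a}-1-2\mathrm i\sigma_a|\le2\sigma_a^2$ and $|e^{2\mathrm i\sigma_a}-1-2\mathrm i\sigma_a+2\sigma_a^2|\le\frac43\sigma_a^3$. Now sum over $a$. The inequality $\|\diag\Gamma\|_1\le\|\Gamma\|_*$ holds for every square matrix.
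\end{proof}

\subsection{Construction of the ascent direction}

The next lemma is the central step. In it, $D$ is the multiplier of the penalty. Approximate stationarity confines $Qe_i$ mostly to coordinates where $D$ is near $-8$, and $Qe_j$ mostly to coordinates where $D$ is near $8$. As a result, $yx^*$ is almost tangent to all the other diagonal constraints, however ill-conditioned they are.

\begin{lemma}\label{lem:key}
Let $0<p\le1/2$, $0\preceq A\preceq I$, and $A_{kk}\le p$ for all $k$. Let $D$ be real diagonal with $\|D\|_2\le8$, $D_{ii}=-8$ and $D_{jj}=8$. Put $M=A+D$, and suppose that $Q\in\Gr$ satisfies
\[
\|Q^\perp MQ\|_2\le0.001\sqrt p,\qquad\|Qe_i\|\ge0.999\sqrt p,\qquad\|Qe_j\|\le1.001\sqrt p .
\]
Then $Z=Z^{(ij)}$ satisfies $\|Z\|_F\le1$ and $\ip M{ZZ^*-Z^*Z}\ge2$.
\end{lemma}

\begin{proof}
Put $a=\|Qe_i\|$ and $b=\|Q^\perp e_j\|$. Since $b^2=1-\|Qe_j\|^2$ and $p\le1/2$, we have $b\ge0.706\ge0.998\sqrt p$.

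\emph{Localization.} For each $k$,
\[
(D-D_{kk}I)Qe_k=(DQ-QD)e_k=(MQ-QM)e_k-AQe_k+QAe_k .
\]
Here $\|MQ-QM\|_2=\|Q^\perp MQ\|_2$ and $\|Ae_k\|^2\le A_{kk}\le p$. So this vector has norm at most $1.001\sqrt p+\|Qe_k\|$. Taking $k=i$ and $k=j$ gives
\begin{equation}\label{eq:loc}
\|(8I+D)Qe_i\|\le2.01\,a,\qquad\|(8I-D)Qe_j\|\le2.01\min\{a,b\}.
\end{equation}

\emph{The normal component is small.} Let
\[
\mathcal N=\{Q^\perp EQ:\ E\text{ real diagonal},\ E_{ii}=E_{jj}=0\}.
\]
This is the orthogonal complement in $\mathcal T_Q$ of the subspace that defines $Z$. Thus $Z=\pm(yx^*-N)$, where $x,y$ are as in \eqref{eq:xy} and $N$ is the projection of $yx^*$ onto $\mathcal N$. For any $E$ as above,
\begin{equation}\label{eq:dirichlet}
\|Q^\perp EQ\|_F^2=\tfrac12\|EQ-QE\|_F^2=\sum_{k<l}(E_{kk}-E_{ll})^2|Q_{kl}|^2\ge\|EQe_i\|^2+\|EQe_j\|^2,
\end{equation}
where we kept only the pairs containing $i$ or $j$. Since $Ee_j=0$, we have $ab\,y^*Ex=-(Qe_j)^*EQe_i$. Write $16E=(8I-D)E+E(8I+D)$. Then \eqref{eq:loc} and \eqref{eq:dirichlet} give
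\[
16ab\,|y^*Ex|\le2.01\,a\big(\|EQe_i\|+\|EQe_j\|\big)\le2.01\sqrt2\,a\,\|Q^\perp EQ\|_F .
\]
Because $\ip{yx^*}{Q^\perp EQ}=\re y^*Ex$, it follows that
\[
\|N\|_F\le\frac{2.01\sqrt2}{16b}\le0.252,\qquad 0.936\le\|Z\|_F^2=1-\|N\|_F^2\le1 .
\]

\emph{Positive curvature.} As $0\preceq8I\pm D\preceq16I$, the formula
\[
[Y]^2=\ip{8I-D}{YY^*}+\ip{8I+D}{Y^*Y}
\]
defines a seminorm with $[Y]\le\sqrt{32}\,\|Y\|_F$. We have $(8I-D)Q^\perp e_j=-(8I-D)Qe_j$, so \eqref{eq:loc} gives
\[
[yx^*]^2=y^*(8I-D)y+x^*(8I+D)x\le4.02 .
\]
Hence $[Z]\le\sqrt{4.02}+0.252\sqrt{32}\le3.44$. Finally, $\ip D{ZZ^*-Z^*Z}=16\|Z\|_F^2-[Z]^2$ and $\ip A{ZZ^*-Z^*Z}\ge-\|Z\|_F^2$. Their sum is at least $15\cdot0.936-3.44^2>2$.
\end{proof}

\subsection{Analysis of Algorithm \ref{alg:balance}}

\begin{proposition}\label{prop:balance}
Let $p\le1/2$, $P\in\Gr$ and $0<\tau\le p/600$. Algorithm~\ref{alg:balance} stops within $1+5\cdot10^5\,\nu(P)/\tau$ iterations. Its output $Q'$ satisfies
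\[
\nu(Q')\le3K\tau,\qquad\|P-Q'\|_F^2\le32\,\nu(P).
\]
\end{proposition}

\begin{proof}
The parameters satisfy $t^2=\tau/100$, $t\le0.003$ and $\theta\le\sqrt p/24000$. The function $\Psi$ is $8$-Lipschitz in $\ell_1$, and $\|A\|_2\le1$. So Lemma~\ref{lem:exp} gives $G(\Exp_Q(X))\ge\ip AQ+m_Q(X)$, with equality at $X=0$. Strong concavity gives $m_Q(\hat X)\ge m_Q(0)+18\|\hat X\|_F^2$. Therefore
\begin{equation}\label{eq:ascent}
G(\Exp_Q(\hat X))\ge G(Q)+18\|\hat X\|_F^2 .
\end{equation}
We examine the three branches of the algorithm.

\emph{First branch.} By \eqref{eq:ascent}, $G$ increases by at least $18\theta^2=18\cdot10^{-6}\tau$.

\emph{Second branch.} Let $D$ be diagonal with $D_{kk}=-\psi'(\hat r_k)$, and let $M=A+D$. Then $D_{ii}=-8$ and $D_{jj}=8$. The optimality condition for $\hat X$ is
\begin{equation}\label{eq:kkt}
Q^\perp MQ=18\hat X,
\end{equation}
so $\|Q^\perp MQ\|_2\le18\theta\le0.001\sqrt p$. Since $\hat X=\hat XQ$, we have $|\hat X_{kk}|\le\theta\|Qe_k\|$. The inequalities $\hat r_i\ge0\ge\hat r_j$ then imply $\|Qe_i\|\ge\sqrt p-\theta$ and $\|Qe_j\|\le\sqrt p+2\theta$. Thus $Z=Z^{(ij)}$ is well defined, and Lemma~\ref{lem:key} applies.

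Put $X=\hat X+tZ$, so that $\|X\|_F\le1.01t$. Let $\Gamma$ be as in Lemma~\ref{lem:exp}. Then
\[
r(\Exp_Q(X))=r'+\diag\Gamma,\qquad r'=\hat r+2t\re\diag Z .
\]
Since $\tr Z=0$, we have $\re Z_{ii}=-\re Z_{jj}\ge0$. So $r'$ differs from $\hat r$ only in entries $i$ and $j$, and both entries stay on their linear pieces of $\psi$. It follows that $\nabla\Psi(r')=\nabla\Psi(\hat r)$ and $\Psi(r')=\Psi(\hat r)-2t\ip DZ$. The Lipschitz bound on $\psi'$ gives
\[
\Psi(r'+\diag\Gamma)\le\Psi(\hat r)-2t\ip DZ-\ip D\Gamma+\frac{16}\tau\|X\|_F^4 .
\]
Using $2\ip A{\hat X}-\Psi(\hat r)\ge m_Q(\hat X)\ge m_Q(0)$, we obtain
\begin{equation}\label{eq:gain}
G(\Exp_Q(X))-G(Q)\ge2t\ip MZ+\ip M\Gamma-\frac{16}\tau\|X\|_F^4 .
\end{equation}
By \eqref{eq:kkt}, the first term on the right is at least $-36t\theta=-0.36t^2$. The last term is at least $-0.17t^2$.

For the middle term, let $h(Y)=\ip M{YY^*-Y^*Y}$. The spectrum of $M$ lies in $[-8,9]$, so this quadratic form has norm at most $17$. Lemmas~\ref{lem:exp} and~\ref{lem:key} give
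\[
\ip M\Gamma\ge h(X)-12\|X\|_F^3\ge2t^2-34t\theta-17\theta^2-0.04t^2\ge1.6t^2 .
\]
By \eqref{eq:gain}, $G$ increases by at least $t^2=\tau/100$.

\emph{Third branch.} The entries of $\hat r$ sum to zero. They are either all below $\tau$ or all above $-\tau$, so $\|\hat r\|_1\le2K\tau$. Lemma~\ref{lem:exp} gives $\nu(Q')\le2K\tau+2\theta^2\le3K\tau$. By \eqref{eq:ascent}, $G$ does not decrease.

\emph{Termination and distance.} Write $\nu=\nu(P)$, and note that $\sum_k(P_{kk}-p)_+=\nu/2$. We have $0\le1-T_kT_l\le(1-T_k)+(1-T_l)$ and $\sum_l|P_{kl}|^2=P_{kk}$. Hence
\[
\|A-P\|_F^2\le4\sum_k(1-T_k)^2P_{kk}=4\sum_k\big(\sqrt{P_{kk}}-\sqrt p\big)_+^2\le2\nu .
\]
All elements of $\Gr$ have the same Frobenius norm. So every $Q\in\Gr$ satisfies
\begin{equation}\label{eq:anchor}
0\le\|A-Q\|_F^2=\|A-P\|_F^2+2\ip A{P-Q}.
\end{equation}
In particular $\ip A{Q-P}\le\nu$, and therefore $G(Q)-G(P)\le9\nu$. Every iteration except the last gains at least $18\cdot10^{-6}\tau$, which proves the iteration bound.

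Finally, $\ip A{Q'}\ge G(Q')\ge G(P)\ge\ip AP-8\nu$. Then \eqref{eq:anchor} gives $\|A-Q'\|_F^2\le18\nu$, and
\[
\|P-Q'\|_F\le\sqrt{2\nu}+\sqrt{18\nu}=\sqrt{32\nu}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:l1}]
The case $d=K$ is trivial. Otherwise, take complements if necessary so that $0<p\le1/2$. Apply Proposition~\ref{prop:balance} along a sequence $\tau\to0$. Since $\Gr$ is compact, the outputs have a limit point $Q$. It satisfies $\nu(Q)=0$ and $\|P-Q\|_F^2\le32\nu(P)$.
\end{proof}

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:alg} and Corollary \ref{cor:bounds}}\label{app:main}

\begin{lemma}\label{lem:purify}
Any minimizer of \eqref{eq:sdp} can be changed, in at most $K+d$ steps, into a minimizer with at most $d$ non-unit columns. Such a minimizer has $s(U)\le d$.
\end{lemma}

\begin{proof}
Suppose that $J=\{k:\|u_k\|<1\}$ has more than $d$ elements. Choose $w\ne0$ supported on $J$ with $Uw=0$. Since $s(U)>0$, the matrix $UU^*$ has a unit eigenvector $z$ with eigenvalue below $K/d$. Choose the sign of $w$ so that $\ip V{zw^*}\ge0$. We have
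\[
(U+\lambda zw^*)(U+\lambda zw^*)^*=UU^*+\lambda^2\|w\|^2zz^* .
\]
Increase $\lambda$ from $0$ until a column in $J$ reaches norm $1$ or the eigenvalue of $z$ reaches $K/d$. The new point is again a minimizer. Unit columns and eigenvalues equal to $K/d$ are preserved, and their total number increases. This can happen at most $K+d$ times.
\end{proof}

The next lemma passes between frames and projections. The comparison of $\|W-W'\|_F$ with $\|P-Q\|_F$ is standard; compare \cite{CC}.

\begin{lemma}\label{lem:transfer}
Let $U\in\cC$ and $s=s(U)$. Let $W$ be as in \eqref{eq:polar}, and put $P=W^*W$. Then
\[
\|U-W/\sqrt p\|_F\le\sqrt s,\qquad\nu(P)\le2ps .
\]
Moreover, for any $W$ with orthonormal rows and any $Q\in\Gr$, there is $W'$ with $W'W'^*=I$, $W'^*W'=Q$ and $WW'^*\succeq0$. Every such $W'$ satisfies $\|W-W'\|_F\le\|W^*W-Q\|_F$.
\end{lemma}

\begin{proof}
We have $\|\sqrt p\,U-W\|_F^2=\tr\big((I-B)^2\big)\le\tr(I-B^2)=ps$. Next,
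\[
P_{kk}-p=\big(W^*(I-B^2)W\big)_{kk}-p(1-\|u_k\|^2).
\]
This is a difference of two nonnegative terms, and each of them sums to $ps$ over $k$. Hence $\nu(P)\le2ps$.

For the last claim, factor $Q=W'^*W'$ with $W'W'^*=I$. Multiply $W'$ on the left by a unitary matrix over $\mathbb F$ to make $WW'^*\succeq0$. Since $\|WW'^*\|_2\le1$,
\[
\|W-W'\|_F^2=2d-2\tr(WW'^*)\le2d-2\|WW'^*\|_F^2=\|W^*W-Q\|_F^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The lower bound holds because $\cF\subset\cC$ and $s=0$ on $\cF$. For the upper bounds, let $U$ minimize \eqref{eq:sdp} with $s=s(U)\le d$. Theorem~\ref{thm:l1} and Lemma~\ref{lem:transfer} give $F=W'/\sqrt p\in\cF$ with
\[
\|U-F\|_F\le\sqrt s+\sqrt{32\cdot2ps/p}=9\sqrt s .
\]
Thus $\dist(V,\cF)\le\|V-U\|_F+9\sqrt s$, where $\|V-U\|_F^2+s=\delta(V)$. Cauchy--Schwarz gives the first upper bound, and $s\le d$ gives the second.
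\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:alg}]
Let $P_l$ be the projection after $l$ rounds. We always have $\nu(P_l)\le2\min\{d,K-d\}$. So $\tau=\nu(P_l)/(1200K)$ is admissible in Proposition~\ref{prop:balance}, after taking complements if $p>1/2$. Each round therefore takes $O(K)$ iterations and gives
\[
\nu(P_{l+1})\le\nu(P_l)/400,\qquad\|P_{l+1}-P_l\|_F\le\sqrt{32\nu(P_l)} .
\]
With $s=s(U)$, Lemma~\ref{lem:transfer} yields $\sqrt{32\nu(P_l)}\le8\sqrt{ps}\,20^{-l}$. Summing this series and using the same lemma,
\[
\|V-F\|_F\le\|V-U\|_F+\big(1+8\cdot\tfrac{20}{19}\big)\sqrt s\le\|V-U\|_F+9.5\sqrt s .
\]
As in the previous proof, this is at most $\min\{10\sqrt{\delta(V)},\sqrt{\delta(V)}+10\sqrt d\}$. Also $\sqrt{\delta(V)}\le\dist(V,\cF)$.

Let $L$ be the number of rounds. Theorem~\ref{thm:l1}, applied to $P_L$, and the last part of Lemma~\ref{lem:transfer} give $\dist(F,\cF)\le8\sqrt d\,20^{-L}\le\eta$. Each iteration needs one quadratic program, at most one linear least-squares problem, and one singular value decomposition for $\Exp_Q$.
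\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:bounds}]
(a) The point $V/\sqrt{1+\varepsilon}$ lies in $\cC$. Hence
\[
\delta(V)\le K-\|V\|_F^2\Big(\frac2{\sqrt{1+\varepsilon}}-1\Big)\le K-(1-\varepsilon)^2K\le2\varepsilon K,
\]
and Theorem~\ref{thm:main} applies.

(b) Let $\lambda_a$ be the eigenvalues of $VV^*$, which sum to $K$. Obtain $U$ by capping the singular values of $V$ at $\sqrt{K/d}$. This multiplies $V$ on the left by a contraction, so $U\in\cC$. Also $\ip VU\ge\sum_a\min\{\lambda_a,K/d\}$. Therefore $\delta(V)\le2\sum_a(\lambda_a-K/d)_+=\|VV^*-\frac KdI\|_*$, and Theorem~\ref{thm:main} applies again.

(c) Write $S=S(V)$ and $\gamma=\gamma(V)$. For $\Lambda\in\mathcal H$, set
\[
x_k=(I-v_kv_k^*)\Lambda v_k,\qquad\mathcal L\Lambda=\frac1K\sum_k(x_kv_k^*+v_kx_k^*).
\]
The operator $\mathcal L$ is self-adjoint on $\mathcal H$, and $\ip\Lambda{\mathcal L\Lambda}=\frac2K\sum_k\|x_k\|^2\ge2\gamma\|\Lambda\|_F^2$. Solve $\mathcal L\Lambda=S$. Then $\chi:=\sum_k\|x_k\|^2\le K\|S\|_F^2/(4\gamma)$, and
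\[
\sum_k(v_k-x_k)(v_k-x_k)^*=\frac KdI+\sum_kx_kx_k^* .
\]
Let $V'$ have columns $(v_k-x_k)/\sqrt{1+\|x_k\|^2}$. These are unit vectors, $\|V-V'\|_F^2\le\chi$, and $\|V'V'^*-\frac KdI\|_*\le2\chi$. Part (b) gives $\dist(V,\cF)\le(1+\sqrt{164})\sqrt\chi\le14\sqrt\chi$.
\end{proof}

\section{Proof of Theorem \ref{thm:exact}}\label{app:exact}

Write $S=S(V)$ and $\gamma=\gamma(V)$. Let $\Lambda$ lie in the ball of \eqref{eq:dual}, and put $\omega=\lambda_{\max}(\Lambda)-\lambda_{\min}(\Lambda)$. Then $\omega\le\sqrt2\,\|\Lambda\|_F<0.85$.

\emph{The inner problems.} The function $\lambda\mapsto\|(\Lambda+\lambda I)^{-1}v_k\|$ is at least $1$ at $1-\lambda_{\max}(\Lambda)$ and at most $1$ at $1-\lambda_{\min}(\Lambda)$. So it equals $1$ at some $\lambda_k$ between these values. Put $H_k=\Lambda+\lambda_kI\succeq0.15I$ and $u_k=H_k^{-1}v_k$. For every unit vector $u$,
\begin{equation}\label{eq:trs}
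\big(2\re v_k^*u_k-u_k^*\Lambda u_k\big)-\big(2\re v_k^*u-u^*\Lambda u\big)=(u-u_k)^*H_k(u-u_k).
\end{equation}
Thus $u_k$ is the unique maximizer. By Danskin's theorem, $g$ is differentiable on $\mathcal H$ at $\Lambda$, with gradient $\frac KdI-U(\Lambda)U(\Lambda)^*$.

\emph{The minimizer is interior.} Fix $v=v_k$ and put $\zeta=\|(I-vv^*)\Lambda v\|\le\omega/2<1/2$. If $\zeta>0$, let $w=(I-vv^*)\Lambda v/\zeta$ and $u=v\cos(\zeta/2)-w\sin(\zeta/2)$. If $\zeta=0$, let $u=v$. In both cases,
\[
2\re v^*u-u^*\Lambda u\ge2-v^*\Lambda v+\zeta\sin\zeta-(1+\omega)\frac{\zeta^2}4\ge2-v^*\Lambda v+0.45\,\zeta^2 .
\]
Summing over $k$ gives
\[
g(\Lambda)-g(0)\ge K\|\Lambda\|_F\big(0.45\,\gamma\|\Lambda\|_F-\|S\|_F\big).
\]
A minimizer therefore satisfies $\|\Lambda_0\|_F\le\|S\|_F/(0.45\gamma)\le5/9<3/5$. The gradient vanishes there, so $U=U(\Lambda_0)$ lies in $\cF$.

\emph{Exactness.} At $\Lambda_0$, write $H_k=\Lambda'+\lambda_k'I$, where $\Lambda'=\Lambda_0-\lambda_{\min}(\Lambda_0)I\succeq0$ and $\lambda_k'>0$. For every $Y\in\cC$ with columns $y_k$,
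\[
\sum_ky_k^*H_ky_k\le\frac Kd\tr\Lambda'+\sum_k\lambda_k'=\sum_ku_k^*H_ku_k .
\]
Since $v_k=H_ku_k$, it follows that $2\ip V{U-Y}\ge\sum_k(u_k-y_k)^*H_k(u_k-y_k)$. So $U$ is the unique minimizer of \eqref{eq:sdp}. It is therefore the unique nearest point of $\cF$, and $\delta(V)=\dist(V,\cF)^2$.

\emph{Complexity.} Sum \eqref{eq:trs} at an arbitrary $\Lambda$ in the ball, taking for $u$ the columns of $U(\Lambda_0)$. Since $U(\Lambda_0)$ is tight and $\Lambda$ is traceless, we obtain
\[
g(\Lambda)-g(\Lambda_0)\ge0.15\,\|U(\Lambda)-U(\Lambda_0)\|_F^2 .
\]
For a convex function bounded in absolute value by $C$ on a ball in $\mathbb R^m$, the ellipsoid method reaches accuracy $\epsilon$ with $O(m^2\log(2C/\epsilon))$ evaluations \cite[Section 2.2]{Bub}. Apply this with $m=\dim\mathcal H$, $C=3K$ and $\epsilon=0.15\eta^2$. \qed

\section{Proof of Theorem \ref{thm:hard}}\label{app:hard}

We reduce from the following NP-complete form of \textsc{Partition} \cite[problem SP12]{GJ}. Given positive integers $a_1,\dots,a_m$, decide whether some $\sigma\in\{\pm1\}^m$ satisfies $\sum_k\sigma_k=\sum_k\sigma_ka_k=0$.

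Let $b=\sum_ka_k$ and $\xi=1/(C_0b^2)$, where $C_0\ge4$ is a sufficiently large absolute integer. Set
\[
z_k=\frac{1+\mathrm i\xi a_k}{1-\mathrm i\xi a_k},\qquad\text{so that}\qquad|z_k|=1,\quad|z_k-1|\le2\xi a_k,\quad|z_k-1-2\mathrm i\xi a_k|\le2\xi^2a_k^2 .
\]
Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$. Let $K=2m$, $v_k=(z_k,0)$ and $v_{m+k}=(\mathrm iz_k,0)$. These are rational unit vectors of polynomial bit length. For signs $\sigma,\sigma'\in\{\pm1\}^m$, the sum $\sum_k\sigma_kz_k+\mathrm i\sum_k\sigma_k'z_k$ is within $4\xi^2b^2\le\xi$ of
\begin{equation}\label{eq:signed}
\Big(\sum_k\sigma_k-2\xi\sum_k\sigma_k'a_k\Big)+\mathrm i\Big(\sum_k\sigma_k'+2\xi\sum_k\sigma_ka_k\Big).
\end{equation}

A superscript $0$ denotes the first two coordinates. Put $c=\sqrt{2/3}$. Every $U\in\cF$ has $\|U^0\|_F^2=c^2K$. Expanding the squares gives
\begin{equation}\label{eq:reduction}
\dist(V,\cF)^2=2K(1-c)+\varrho^2/c,\qquad\varrho=\min_{U\in\cF}\|U^0-cV^0\|_F .
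\end{equation}

\emph{No-instances.} Here \eqref{eq:signed} always has modulus at least $2\xi$. So every signed sum of the $K$ columns of $V$ has norm at least $\xi$. Let $U$ attain $\varrho$, with last row $(w_k)$, and put $\varrho_k=\|u_k^0-cv_k^0\|$. Choose signs $\epsilon_k$ with $w_k=\epsilon_k|w_k|$. Then $|w_k^2-\frac13|\le2\varrho_k$, so $|w_k-\epsilon_k/\sqrt3|\le2\sqrt3\,\varrho_k$. Tightness gives $\sum_kw_ku_k^0=0$. Hence
\[
\frac c{\sqrt3}\,\xi\le\Big\|\sum_k\Big(\frac c{\sqrt3}\epsilon_kv_k^0-w_ku_k^0\Big)\Big\|\le4\sum_k\varrho_k\le4\sqrt K\,\varrho ,
\]
and $\varrho\ge\xi/(9\sqrt K)$.

\emph{Yes-instances.} Let $\sigma$ be a solution. Let $V'$ have the unit columns $(cz_k,\sigma_k/\sqrt3)$ and $(c\,\mathrm iz_k,\sigma_k/\sqrt3)$. The diagonal blocks of $S(V')$ vanish, and \eqref{eq:signed} with $\sigma'=\sigma$ bounds the remaining block. This gives $\|S(V')\|_F\le3\xi^2b^2/K$.

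Each column of $V'$ is within $2\xi b$ of one of the four vectors $(c,0,\pm1/\sqrt3)$ and $(0,c,\pm1/\sqrt3)$, and each of these is used $K/4$ times. The four vectors span $\mathbb R^3$ and are pairwise non-orthogonal. A symmetric matrix having all four as eigenvectors is therefore scalar, so their spread is an absolute constant $\gamma_0>0$. By \eqref{eq:lip}, $\gamma(V')\ge\gamma_0/4$ for large $C_0$. The first two rows of $V'$ form $cV^0$. Corollary~\ref{cor:bounds}(c) then gives, again for large $C_0$,
\[
\varrho\le\dist(V',\cF)\le\frac{42\,\xi^2b^2}{\sqrt{\gamma_0K}}\le\frac\xi{18\sqrt K}.
\]

By \eqref{eq:reduction}, computing $\dist(V,\cF)^2$ within $\eta=\xi^2/(1000K)$ distinguishes the two cases. For this accuracy, $\log(1/\eta)$ is polynomial in the input length. \qed

\end{document}
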